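\documentclass[11pt,a4paper,parskip=half]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\Rbar}{\overline{\mathbb R}}
\newcommand{\Cbar}{\overline{\mathbb C}}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bE}{\mathbf E}
\newcommand{\bH}{\mathbf H}
\newcommand{\bI}{\mathbf I}
\newcommand{\bJ}{\mathbf J}
\newcommand{\bR}{\mathbf R}
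\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\be}{\mathbf e}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bz}{\mathbf z}
\newcommand{\cH}{\mathcal H_1}
\newcommand{\cI}{\mathcal I}

\title{\Large Short Proofs for Rank-1 Hankel Approximation:\\
Spectral Norm and Cadzow's Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\textbf{Abstract.}
We give short, elementary proofs of the two main theorems of Knirsch, Petz and
Plonka on rank-1 Hankel approximation. Their characterization of the optimal
approximation in the spectral norm follows from the inertia of one bordered
matrix, and its degenerate case is a monotone limit. The convergence of Cadzow's
algorithm follows because the distance of the iterates to the rank-1 Hankel
matrices contracts. The second argument also gives a linear rate of convergence
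that depends only on the size of the matrix.
\end{abstract}

\section{Introduction}

Fitting exponentials to sampled data leads to the approximation of a matrix by a
Hankel matrix of low rank. For rank $1$, Knirsch, Petz and Plonka \cite{KPP}
characterized the optimal approximations and proved that Cadzow's algorithm
\cite{Cadzow} always converges. Their treatment of the Frobenius norm is already
short. The theorems on the spectral norm and on Cadzow's algorithm each take
several pages, and it is these two proofs that we simplify.

\paragraph{Notation.}
We keep the notation of \cite{KPP}. Throughout, $M,N\ge2$ and indices start at
$0$. The spectral norm is $\|\cdot\|_2$, and the Frobenius norm $\|\cdot\|_F$
belongs to the real inner product
$\langle\bX,\bY\rangle\coloneqq\operatorname{Re}\trace(\bY^*\bX)$.
The Hankel matrices $(h_{i+k})_{i,k}$ form a subspace of $\CC^{M\times N}$, and
$P$ is the orthogonal projection onto it. We write $\cH$ for the closed set of
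Hankel matrices of rank at most $1$, and
\[
  d(\bX)\coloneqq\min_{\bH\in\cH}\|\bX-\bH\|_F .
\]
The matrix $\bJ_N$ reverses the order of $N$ coordinates. For $z\in\CC$ let
\[
  \bz_N=\bz_N(z)\coloneqq
  \Big(\sum_{k=0}^{N-1}|z|^{2k}\Big)^{-1/2}(1,z,\dots,z^{N-1})^T,
\]
and let $\bz_N(\infty)\coloneqq\be_N=(0,\dots,0,1)^T$. We drop the index if the
dimension is clear. The sets $\Rbar=\RR\cup\{\infty\}$ and
$\Cbar=\CC\cup\{\infty\}$ are the one-point compactifications. Note that
$z\mapsto\bz\bz^T$ is continuous on $\Rbar$.

A \emph{truncation} of a matrix $\bB$ is the leading term $s\,\bu\bv^*$,
$s=\|\bB\|_2$, of any singular value decomposition (SVD) of $\bB$.

\paragraph{Statement of the problem.}
For a real symmetric matrix $\bA\in\RR^{N\times N}$, the first task is to find
\begin{equation}\label{problem}
  \tilde\lambda\coloneqq\min\big\{\|\bA-\bH\|_2:\
  \bH\in\RR^{N\times N}\text{ Hankel},\ \rank\bH=1\big\}
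\end{equation}
and all minimizers. For an arbitrary $\bA\in\CC^{M\times N}$, the second task is
to show that alternating between truncation and $P$ produces a convergent
sequence.

\paragraph{Main results.}
Theorem~\ref{thm:spec} is the main theorem on \eqref{problem}, namely
\cite[Theorem 4.5]{KPP}. Theorem~\ref{thm:cad} is the convergence theorem
\cite[Theorem 5.5]{KPP}, and Corollary~\ref{cor:rate} adds a uniform linear rate
to it. No result of \cite{KPP} is assumed. Besides the SVD and the spectral
theorem, we use two textbook facts, see \cite{HJ}.
\begin{itemize}
\item \emph{Sylvester's law of inertia.} Congruent real symmetric matrices have
equally many positive eigenvalues and equally many negative eigenvalues.
\item \emph{The Eckart--Young--Mirsky theorem.} A truncation of $\bB$ is a nearest
matrix to $\bB$ of rank at most $1$, both for $\|\cdot\|_2$ and for $\|\cdot\|_F$.
\end{itemize}

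\paragraph{Related approaches.}
In \cite{KPP}, the theorem on the spectral norm is derived from a determinant
formula, two lemmas on the principal minors of possibly singular matrices, a
separate bound for $\tilde\lambda$, and two perturbation arguments that need strict
definiteness. Its first part extends a result of Antoulas \cite{Antoulas} for
Hankel matrices $\bA$. Floater, Manni, Sande and Speleers
\cite[Theorem 6 and Proposition 3]{FMSS} obtain the condition of that first part
for Kolmogorov widths, again from principal minors and for a simple second singular
value. They find the admissible scalar factors for $N=3$. We use the same two-sided
inequality for the scalar factor as \cite{KPP}, but need it only when the shifted
matrices $\bA\pm\lambda\bI$ are invertible. There it follows from Haynsworth's
classical method of counting inertia by Schur complements \cite{Haynsworth}. The
rational functions involved are the secular functions of rank-1 updates, see
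\cite{Golub}.

The convergence proof in \cite{KPP} first extracts a convergent subsequence and
then confines the normalized iterates to shrinking balls by estimates for their
singular vectors. Noll \cite[Section 13]{Noll} treats Cadzow sequences of general
rank by means of the \L ojasiewicz inequality for subanalytic sets, and obtains a
rate $O(j^{-\alpha})$ for some $\alpha>0$. Andersson and Carlsson \cite{AC} prove
local linear convergence near nontangential intersection points. Our argument
follows a known pattern, in which an error bound is combined with an almost
nonexpansive projection; see Hesse and Luke \cite{HL}, and also \cite{LLM}. The
error bound and the choice of $z$ in its proof come from \cite[Lemma 5.4]{KPP}. We
shorten that proof, so that it needs neither a second pivot nor a smallness
assumption. Lemma~\ref{lem:trunc} is the usual proximal normal inequality for a
prox-regular set, see \cite{Luke} for rank constraints. We prove both ingredients
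directly.

\paragraph{Organization of this paper.}
Section~\ref{sec:hankel} contains the error bound, which also yields the form of
rank-1 Hankel matrices. Section~\ref{sec:spec} solves \eqref{problem} and uses only
this form. Section~\ref{sec:cad} treats Cadzow's algorithm and is independent of
Section~\ref{sec:spec}.

\section{Rank-1 Hankel Matrices}\label{sec:hankel}

For a matrix of rank $1$, the distance to $\cH$ is controlled by the distance to
the space of all Hankel matrices.

\begin{lemma}\label{lem:bound}
Let $C\coloneqq4(M+N)\sqrt{MN}$. Every $\bX\in\CC^{M\times N}$ of rank at most $1$
satisfies
\[
  d(\bX)\le C\,\|\bX-P(\bX)\|_F .
\]
\end{lemma}

\begin{proof}
Let $\bX=(x_{i,k})=(a_ib_k)\ne\mathbf0$ and $\delta\coloneqq\|\bX-P(\bX)\|_F$. Two
entries on the same antidiagonal of $\bX$ differ by at most $2\delta$. Choose $p$
with $|a_p|$ maximal. The isometry $\bX\mapsto\bJ_M\bX\bJ_N$ preserves rank and
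Hankel structure, so we may assume $p<M-1$. Then $z\coloneqq a_{p+1}/a_p$ satisfies
$|z|\le1$, and
\begin{align*}
  |x_{i,k+1}-z\,x_{i,k}|
    &=\Big|\frac{a_i}{a_p}\Big|\,|x_{p,k+1}-x_{p+1,k}|\le2\delta
    &&(i<M,\ k<N-1),\\
  |x_{i+1,0}-z\,x_{i,0}|
    &\le|x_{i+1,0}-x_{i,1}|+|x_{i,1}-z\,x_{i,0}|\le4\delta
    &&(i<M-1).
\end{align*}
Go from $x_{0,0}$ down the first column and then along row $i$. Since $|z|\le1$,
the errors at most add up, and
\[
  |x_{i,k}-x_{0,0}\,z^{i+k}|\le(4i+2k)\,\delta\le4(M+N)\,\delta .
\]
The matrix $(x_{0,0}\,z^{i+k})_{i,k}$ lies in $\cH$, which proves the claim.
\end{proof}

For a rank-1 Hankel matrix $\bX$ we have $\delta=0$, and the proof shows that $\bX$
or $\bJ_M\bX\bJ_N$ is a multiple of $(z^{i+k})_{i,k}$. In the second case we
replace $z$ by $1/z\in\Cbar$. This recovers the known fact, see
\cite[Lemma 2.1]{KPP}, that the rank-1 Hankel matrices are exactly the matrices
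\begin{equation}\label{form}
  c\,\bz_M\bz_N^T,\qquad c\in\CC\setminus\{0\},\quad z\in\Cbar .
\end{equation}
If $\bX$ is real, the construction gives $c\in\RR$ and $z\in\Rbar$.

\begin{remark}
The solution for the Frobenius norm \cite[Theorem 3.1]{KPP} can be read off from
\eqref{form}. With $F(z)\coloneqq\bz_M^*\bA\overline{\bz}_N$ we have
\[
  \|\bA-c\,\bz_M\bz_N^T\|_F^2=\|\bA\|_F^2-|F(z)|^2+|c-F(z)|^2 ,
\]
so one maximizes $|F|$ on $\Cbar$ and takes $c=F(z)$. If
$|a_{0,0}|\ge|a_{M-1,N-1}|$, then $|F(0)|\ge|F(\infty)|$ and $z=\infty$ can be left
out. This is essentially the argument of \cite{KPP}.
\end{remark}

\section{Optimal Approximation in the Spectral Norm}\label{sec:spec}

In this section $\bA\in\RR^{N\times N}$ is symmetric, with orthonormal eigenvectors
$\bv_0,\dots,\bv_{N-1}$ and eigenvalues
\begin{equation}\label{eig}
  \lambda_0>|\lambda_1|\ge\dots\ge|\lambda_{N-1}|,\qquad\lambda_1\ne0 .
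\end{equation}
These are the hypotheses $\lambda_0=\|\bA\|_2>|\lambda_1|$ and $\rank\bA>1$ of
\cite[Theorem 4.5]{KPP}. By \eqref{form}, we have to minimize the error
$\|\bA-c\,\bz\bz^T\|_2$ over $z\in\Rbar$ and real $c\ne0$.

For $z\in\Rbar$ and $\lambda$ in the open interval
$\cI\coloneqq(|\lambda_1|,\lambda_0)$ put
\[
  g_\pm(z,\lambda)\coloneqq\bz^T(\bA\pm\lambda\bI)^{-1}\bz
  =\sum_{j=0}^{N-1}\frac{(\bv_j^T\bz)^2}{\lambda_j\pm\lambda},
  \qquad
  f(z,\lambda^2)\coloneqq\sum_{j=0}^{N-1}\frac{(\bv_j^T\bz)^2}{\lambda_j^2-\lambda^2}.
\]
Then
\begin{equation}\label{diff}
  g_+>0\qquad\text{and}\qquad g_--g_+=2\lambda f .
\end{equation}
If $\bv_j^T\bz=0$ for all $j$ with $|\lambda_j|=|\lambda_1|$, we omit these terms
and use the three sums for $\lambda=|\lambda_1|$ as well. A prime on the sum marks
this omission. The relations \eqref{diff} remain valid in that case.

\subsection{The Inertia of a Bordered Matrix}

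\begin{lemma}\label{lem:inertia}
Let $\lambda\in\cI$, $z\in\Rbar$ and $c\in\RR$. Then
$\|\bA-c\,\bz\bz^T\|_2\le\lambda$ if and only if
\begin{equation}\label{window}
  c>0\qquad\text{and}\qquad g_+(z,\lambda)\le\frac1c\le g_-(z,\lambda).
\end{equation}
Such a number $c$ exists if and only if $f(z,\lambda^2)\ge0$.
\end{lemma}

\begin{proof}
Let $\bE\coloneqq\bA-c\,\bz\bz^T$. If $c\le0$, then
$\|\bE\|_2\ge\bv_0^T\bE\bv_0\ge\lambda_0>\lambda$. So let $c>0$. Symmetric block
elimination, with either diagonal block as the pivot, shows that
$\left(\begin{smallmatrix}\bA\pm\lambda\bI&\bz\\ \bz^T&1/c\end{smallmatrix}\right)$
is congruent to both
\[
  \begin{pmatrix}\bE\pm\lambda\bI&\mathbf0\\ \mathbf0&1/c\end{pmatrix}
  \qquad\text{and}\qquad
  \begin{pmatrix}\bA\pm\lambda\bI&\mathbf0\\ \mathbf0&1/c-g_\pm\end{pmatrix}.
\]
We compare these two matrices by Sylvester's law. The blocks $1/c$ and
$\bA+\lambda\bI$ have no negative eigenvalue. Hence $\bE+\lambda\bI$ has no
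negative eigenvalue if and only if $1/c-g_+\ge0$. The blocks $1/c$ and
$\bA-\lambda\bI$ each have exactly one positive eigenvalue. Hence $\bE-\lambda\bI$
has no positive eigenvalue if and only if $1/c-g_-\le0$. The two conditions on
$\bE$ together mean $\|\bE\|_2\le\lambda$. The last assertion follows from
\eqref{diff}.
\end{proof}

\subsection{The Optimal Error and the Optimal Parameters}

\begin{theorem}[{\cite[Theorem 4.5]{KPP}}]\label{thm:spec}
Let $\bA\in\RR^{N\times N}$ be symmetric and satisfy \eqref{eig}. Then the minimum
in \eqref{problem} is attained, and $|\lambda_1|\le\tilde\lambda<\lambda_0$.

(1) For $z\in\Rbar$ and real $c\ne0$, we have
$\|\bA-c\,\bz\bz^T\|_2=|\lambda_1|$ if and only if
\begin{equation}\label{best}
  \bv_j^T\bz=0\ \text{ whenever }|\lambda_j|=|\lambda_1|,
  \qquad f(z,\lambda_1^2)\ge0,
\end{equation}
and
\begin{equation}\label{range}
  \sideset{}{'}\sum_{j}\frac{(\bv_j^T\bz)^2}{\lambda_j+|\lambda_1|}
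  \le\frac1c\le
  \sideset{}{'}\sum_{j}\frac{(\bv_j^T\bz)^2}{\lambda_j-|\lambda_1|}.
\end{equation}
Every $z$ with \eqref{best} admits such a number $c$.

(2) Suppose that no $z\in\Rbar$ satisfies \eqref{best}. Then
$\tilde\lambda\in\cI$, and $\tilde\lambda$ is the smallest $\lambda\in\cI$ with
\[
  \max_{z\in\Rbar}f(z,\lambda^2)=0 .
\]
The optimal approximations are exactly the matrices
$\tilde c\,\tilde\bz\tilde\bz^T$ with $\tilde\bz=\bz(\tilde z)$ and
\begin{equation}\label{opt}
  \tilde z\in\argmax_{z\in\Rbar}f(z,\tilde\lambda^2),\qquad
  \tilde c=\big(\tilde\bz^T(\bA-\tilde\lambda\bI)^{-1}\tilde\bz\big)^{-1}>0 .
\end{equation}
\end{theorem}

\begin{proof}
1.\ The real matrices in $\cH$ form a closed set, so one of them is nearest to
$\bA$ in the spectral norm. Its error is at least $|\lambda_1|$ by the
Eckart--Young--Mirsky theorem. Take $z\in\RR$ that is not a zero of the polynomial
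with coefficient vector $\bv_0$. Then $f(z,\lambda^2)\to+\infty$ as
$\lambda\uparrow\lambda_0$, so the least error is below $\lambda_0$ by
Lemma~\ref{lem:inertia}. In particular, a nearest matrix is not zero and solves
\eqref{problem}.

2.\ By Lemma~\ref{lem:inertia}, a pair $(z,c)$ has error $|\lambda_1|$ if and only
if \eqref{window} holds for all $\lambda\in\cI$. As $\lambda\downarrow|\lambda_1|$,
the function $g_+$ increases and $g_-$ decreases, term by term. It is therefore
equivalent to require \eqref{window} for the two limits. A term with
$\bv_j^T\bz\ne0$ sends $g_+$ to $+\infty$ if $\lambda_j=-|\lambda_1|$, and it sends
$g_-$ to $-\infty$ if $\lambda_j=|\lambda_1|$. Thus the orthogonality in
\eqref{best} is necessary. When it holds, the limits are the two sums in
\eqref{range}. By \eqref{diff} and $\lambda_1\ne0$, condition \eqref{range} forces
$c>0$, and it can be met if and only if $f(z,\lambda_1^2)\ge0$. This proves (1).

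3.\ If no $z$ satisfies \eqref{best}, then $\tilde\lambda\in\cI$ by steps 1 and 2.
For $|\lambda_1|<\lambda<\tilde\lambda$, Lemma~\ref{lem:inertia} gives
$f(z,\lambda^2)<0$ for all $z$, so the maximum over the compact set $\Rbar$ is
negative. Letting $\lambda\uparrow\tilde\lambda$, we get
$f(z,\tilde\lambda^2)\le0$ for all $z$. By the same lemma, $\tilde z$ belongs to an
optimal pair if and only if $f(\tilde z,\tilde\lambda^2)\ge0$. Optimal pairs exist,
so the maximum at $\tilde\lambda$ is $0$ and is attained exactly at these points
$\tilde z$. There $g_+=g_-$ by \eqref{diff}, and \eqref{window} becomes the formula
for $\tilde c$ in \eqref{opt}.
\end{proof}

\section{Convergence of the Cadzow Algorithm}\label{sec:cad}

\begin{algorithm}[Cadzow iteration for rank 1]\label{alg}
\leavevmode\\
\textbf{Input:} $\bA\in\CC^{M\times N}$.
\begin{enumerate}
\item Let $\bA_0=\sigma_0\bu_0\bv_0^*$ be a truncation of $\bA$.
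\item For $j=0,1,\dots$, let $\bA_{j+1}=\sigma_{j+1}\bu_{j+1}\bv_{j+1}^*$ be a
truncation of $P(\bA_j)$.
\end{enumerate}
\textbf{Output:} $\bA_\infty\coloneqq\lim_{j\to\infty}\bA_j$.
\end{algorithm}

If a truncation is not unique, any choice is allowed. We first show that a
truncation with a small remainder can hardly increase the distance to a given
matrix of rank $1$.

\begin{lemma}\label{lem:trunc}
Let $\bY$ be a truncation of $\bB$, and let $\|\bB-\bY\|_F\le\theta\|\bY\|_F$ with
$0<\theta<1$. Then every matrix $\bH$ of rank at most $1$ satisfies
\[
  (1-\theta)\,\|\bY-\bH\|_F^2\le\|\bB-\bH\|_F^2 .
\]
\end{lemma}

\begin{proof}
Let $\bR\coloneqq\bB-\bY$. We obtain $\bY+\bR/\theta$ from the SVD of $\bB$ by
dividing all singular values but the first by $\theta$. By assumption the first one
is still a largest one, so $\bY$ is also a truncation of $\bY+\bR/\theta$. Hence
$\|\bR/\theta\|_F^2\le\|\bY-\bH+\bR/\theta\|_F^2$, that is,
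$2\langle\bY-\bH,\bR\rangle\ge-\theta\|\bY-\bH\|_F^2$. Now insert this into
\[
  \|\bB-\bH\|_F^2=\|\bY-\bH\|_F^2+2\langle\bY-\bH,\bR\rangle+\|\bR\|_F^2 .\qedhere
\]
\end{proof}

\begin{theorem}[{\cite[Theorem 5.5]{KPP}}]\label{thm:cad}
For every $\bA\in\CC^{M\times N}$, the numbers $\sigma_j$ in Algorithm~\ref{alg}
decrease to a limit $\sigma\ge0$. If $\sigma=0$, then $\bA_j\to\mathbf0$. If
$\sigma>0$, then $\bA_j$ converges to a Hankel matrix of rank $1$, and
\[
  \lim_{j\to\infty}\bu_j\bv_j^*=\omega\,\bz_M\bz_N^T
\]
for some $z\in\Cbar$ and some $\omega\in\CC$ with $|\omega|=1$.
\end{theorem}

\begin{proof}
1.\ The remainder $\bR_j\coloneqq P(\bA_j)-\bA_{j+1}$ is orthogonal to $\bA_{j+1}$,
so
\begin{equation}\label{energy}
  \sigma_{j+1}^2+\|\bR_j\|_F^2=\|P(\bA_j)\|_F^2\le\|\bA_j\|_F^2=\sigma_j^2 .
\end{equation}
Thus $\sigma_j$ decreases to some $\sigma\ge0$, and $\bR_j\to\mathbf0$. This
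settles the case $\sigma=0$.

2.\ Put $d_j\coloneqq d(\bA_j)$ and $\theta\coloneqq1/(2C^2)$, and let
$\bH_j\in\cH$ be nearest to $\bA_j$. Pythagoras' theorem and Lemma~\ref{lem:bound}
give
\[
  \|P(\bA_j)-\bH_j\|_F^2=d_j^2-\|\bA_j-P(\bA_j)\|_F^2
  \le(1-2\theta)\,d_j^2\le(1-\theta)^2d_j^2 .
\]
Since $d_{j+1}\le\|\bA_{j+1}-\bH_j\|_F$, Lemma~\ref{lem:trunc} yields
\begin{equation}\label{contract}
  d_{j+1}^2\le(1-\theta)\,d_j^2
  \qquad\text{whenever}\qquad\|\bR_j\|_F\le\theta\,\sigma_{j+1}.
\end{equation}
Moreover, $\bA_{j+1}$ is at least as close to $P(\bA_j)$ as $\bA_j$ is. Therefore
\begin{equation}\label{step}
  \|\bA_{j+1}-\bA_j\|_F\le2\,\|\bA_j-P(\bA_j)\|_F\le2d_j .
\end{equation}

3.\ If $\sigma>0$, then \eqref{contract} applies for all large $j$ by step 1. So
$d_j$ decays geometrically, and $(\bA_j)$ is a Cauchy sequence by \eqref{step}. Its
limit lies in $\cH$ and has norm $\sigma$. It is thus of the form \eqref{form} with
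$|c|=\sigma$, and $\bu_j\bv_j^*=\bA_j/\sigma_j\to(c/\sigma)\,\bz_M\bz_N^T$.
\end{proof}

\begin{remark}
The value $z=\infty$ gives the limit $\omega\,\be_M\be_N^T$. The factor $\omega$ is
not displayed in \cite{KPP}, but it is needed: for $\bA=-\bz_M(1)\bz_N(1)^T$ we
have $\bu_j\bv_j^*=\bA$ for all $j$. In all cases $\bA_\infty\in\cH$, so the limit
is a fixed point of the iteration.
\end{remark}

The same three estimates give a rate that holds from the first step on and includes
the case $\sigma=0$.

\begin{corollary}\label{cor:rate}
There is a number $\rho\in(0,1)$, depending only on $M$ and $N$, such that for all
$\bA\in\CC^{M\times N}$ and all $j\ge0$,
\[
  \|\bA_j-\bA_\infty\|_F\le\frac{2\rho^{\,j}}{1-\rho}\,\|\bA\|_2 .
\]
\end{corollary}

\begin{proof}
Fix an integer $m\ge1$ with $9(1+\theta^2)^{-m}\le1-\theta$. We claim that
\[
  d_{j+1}^2\,\sigma_{j+1}^{2m}\le(1-\theta)\,d_j^2\,\sigma_j^{2m}
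  \qquad\text{for all }j\ge0 .
\]
If $\|\bR_j\|_F\le\theta\sigma_{j+1}$, this follows from \eqref{contract} and
$\sigma_{j+1}\le\sigma_j$. Otherwise $(1+\theta^2)\sigma_{j+1}^2\le\sigma_j^2$ by
\eqref{energy} and $d_{j+1}\le3d_j$ by \eqref{step}, and the claim follows from the
choice of $m$. Since $\mathbf0\in\cH$, we have $d_j\le\sigma_j$. Hence
\[
  d_j^{2m+2}\le d_j^2\,\sigma_j^{2m}\le(1-\theta)^j\sigma_0^{2m+2},
\]
that is, $d_j\le\rho^{\,j}\|\bA\|_2$ with $\rho\coloneqq(1-\theta)^{1/(2m+2)}$.
Summing \eqref{step} from $j$ onwards finishes the proof.
\end{proof}

\section*{Conclusion and Outlook}

Both parts of the theorem on the spectral norm follow from the inequality
\eqref{window} on the open interval $\cI$. Part (1) is its limit at the left
endpoint, and part (2) describes the value of $\lambda$ at which it first becomes
solvable. For Cadzow's algorithm it is enough to follow the distance $d(\bA_j)$.

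We have not tried to optimize the rate in Corollary~\ref{cor:rate}, which is very
close to $1$. Lemma~\ref{lem:trunc} extends to rank $r$ if the remainder is compared
with the $r$-th largest singular value. The proof of Lemma~\ref{lem:bound}, however,
is specific to rank $1$, and a treatment of higher rank along these lines would
need a substitute for it.

\end{document}
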